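# Private Stochastic Saddle Points in Every Geometry: Privacy Replaces $n$ by $n^2\epsilon^2/d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a rate for differentially private convex-concave stochastic saddle point problems that holds in every geometry. Let $r(m)$ be the Rademacher complexity of $m$ gradients, measured against the feasible set. For any compact convex feasible set of dimension $d$, there is an $(\epsilon,\delta)$-differentially private algorithm whose strong gap from $n$ samples is
$$\tilde O\big(r(n)+r(n^2\epsilon^2/d)\big).$$
The result requires neither smoothness nor a well-conditioned strongly convex regularizer, and to our knowledge it is new even for convex minimization. No better privacy term is possible as a function of $r$ and $d$, up to logarithmic factors. The bound is nearly optimal for every norm whose dual has polylogarithmic type 2 constant, and for all $\ell_p$ and Schatten-$p$ norms, $1\le p\le\infty$, in all dimensions. The proof rests on a stabilization theorem: a vector-valued statistic that changes little when data points are randomly deleted and duplicated is close to a statistic with small worst-case sensitivity. Our algorithm is not computationally efficient.

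## 1 Introduction

In a stochastic saddle point problem (SSP), we receive $n$ independent samples from an unknown distribution $\mathcal D$ and seek to solve
$$\min_{w\in\mathcal W}\max_{\theta\in\Theta}\Big\{F_{\mathcal D}(w,\theta):=\mathbb E_{x\sim\mathcal D}[f(w,\theta;x)]\Big\},$$
where $f$ is convex in $w$ and concave in $\theta$. An algorithm $\mathcal A$ with output $[\bar w,\bar\theta]$ is judged by its *strong gap*,
$$\mathrm{Gap}(\mathcal A)=\mathbb E\Big[\max_{\theta\in\Theta}F_{\mathcal D}(\bar w,\theta)-\min_{w\in\mathcal W}F_{\mathcal D}(w,\bar\theta)\Big].$$
When $\Theta$ is a single point, this is the excess risk in stochastic convex optimization (SCO).

Bassily, Guzmán and Menart [BGM23] proved that the optimal strong gap under differential privacy (DP) is $\tilde\Theta(1/\sqrt n+\sqrt d/(n\epsilon))$ in Euclidean geometry. They later obtained the same rate for $\ell_p/\ell_q$ problems with $p,q\in[1,2]$ [BGM24]. Both proofs rely on a regularizer that is strongly convex in the norm of the problem. It makes the empirical solution stable at little cost in accuracy.

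Many geometries have no such regularizer with good parameters. In $\ell_p$ with $p>2$, for example, this approach loses a power of the dimension, although the non-private rate $n^{-1/p}$ is dimension free. This raises a general question: *does the statistical complexity of a convex problem, together with its dimension, already control the cost of privacy?*

### 1.1 Contributions

We show that it does. Our main result, Theorem 4, bounds the private strong gap of every convex-concave problem by $\tilde O(r(n)+r(n^2\epsilon^2/d))$, where $r$ is defined in (1) below. In particular, the non-private bound $\tilde O(r(n))$ is attainable privately in every geometry once $n\ge d/\epsilon^2$.

Theorem 7 shows that the privacy term is nearly optimal for every possible function $r$, in the worst case over problems with that complexity. It also gives matching lower bounds in the following settings. In each, the domain is the unit ball, the losses are 1-Lipschitz, and rates are capped at 1 and stated up to logarithmic factors.

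| Norm | Statistical term | Privacy term |
|---|---|---|
| Any norm whose dual has polylogarithmic type 2 constant | $\frac1{\sqrt n}$ | $\frac{\sqrt d}{n\epsilon}$ |
| $\ell_p^d$, $2\le p\le\infty$ | $\min\big\{n^{-1/p},\frac{d^{1/2-1/p}}{\sqrt n}\big\}$ | $\min\big\{\big(\frac{\sqrt d}{n\epsilon}\big)^{2/p},\frac{d^{1-1/p}}{n\epsilon}\big\}$ |
| Schatten-$p$ on $D\times D$ matrices, $2\le p\le\infty$ | $\min\big\{n^{-1/p},\frac{D^{1/2-1/p}}{\sqrt n}\big\}$ | $\min\big\{\big(\frac{D}{n\epsilon}\big)^{2/p},\frac{D^{3/2-1/p}}{n\epsilon}\big\}$ |

The first row includes $\ell_p$ and Schatten-$p$ for $p\in[1,2]$. It therefore contains the rates of [BFTT19, BGM23, BGM24] and the nonsmooth rates of [AFKT21].

The main technical contribution is Theorem 3. A key step in [BGM23] is that stability implies small variance. Theorem 3 is a converse of that step: small variance under an adaptive form of resampling implies that a nearby statistic is uniformly stable.

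Our results concern sample complexity, and we give no bound on running time. We also do not claim that the upper bound is tight for each individual geometry.

### 1.2 Related Work

Optimal rates for DP-SCO were obtained in $\ell_2$ by [BFTT19], and in $\ell_p$ for $p\le2$ by [AFKT21, BGN21]. For $p>2$, [BGN21] proves the bound $\tilde O(d^{1/2-1/p}/\sqrt n+d^{1-1/p}/(n\epsilon))$. For $p=4$, $d=n^{3/2}$ and $\epsilon=1$, that bound is vacuous, while the optimal rate is $\tilde\Theta(n^{-1/8})$.

The closest result for general norms is [GLLST23]. For 1-Lipschitz minimization, it gives the rate $\tilde O(\sqrt V(1/\sqrt n+\sqrt d/(n\epsilon)))$ whenever there is a 1-strongly convex regularizer with range $V$. Such a regularizer implies $r(m)=O(\sqrt{V/m})$, so our theorem recovers this rate up to logarithms. Gaussian width bounds for private empirical risk minimization appear in [TTZ14]. Smooth losses can admit better rates in particular geometries, such as simplices [GGP24].

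Sample-and-aggregate [NRS07] and sensitivity preprocessing [CD20] are earlier general methods for privatizing a statistic. Bagging makes any bounded Hilbert-valued statistic stable *on average* over the removed point [SBW24], whereas privacy needs a worst-case guarantee.

Our construction adapts Lasry–Lions regularization [LL86], with martingale envelopes in the style of Burkholder [Bur81] in place of quadratic convolutions. Regularity of related envelopes is studied in [BKK00]. The outer loop is the localization method of [FKT20], run separately for the two players as in [ZTOH22]. The lower bound uses fingerprinting [BUV14, DSSUV15].

## 2 Preliminaries

The sets $\mathcal W$ and $\Theta$ are compact and convex, and $\mathcal Z=\mathcal W\times\Theta\subset\mathbb R^d$. By passing to affine hulls, we assume that $\mathcal Z$ has nonempty interior. Each $f(\cdot,\cdot;x)$ is finite and convex-concave on a fixed open convex product neighborhood of $\mathcal Z$, and $f$ is integrable in $x$ at each point of this neighborhood.

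We write $|\cdot|$ for a Euclidean norm and $C$ for an absolute constant that may change between occurrences. The notation $\tilde O$ hides powers of $\log(2nd/\delta)$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

**Saddle operator and complexity.** For $z=[w,\theta]$, put $\partial f(z;x)=\partial_wf(z;x)\times\partial_\theta(-f)(z;x)$. We measure gradients by
$$\|g\|_{\mathcal Z}=\max_{z,z'\in\mathcal Z}\langle g,z-z'\rangle.$$
With independent uniform signs $\sigma_i$, define
$$r(m)=\sup_{z\in\mathcal Z}\ \sup_{x_1,\dots,x_m}\ \sup_{g_i\in\partial f(z;x_i)}\mathbb E\Big\|\frac1m\sum_{i=1}^m\sigma_ig_i\Big\|_{\mathcal Z}.\tag{1}$$
We assume $0<r(1)<\infty$ and round non-integer arguments of $r$ up. Only linear functions enter (1), so no uniform convergence of the losses is assumed. For $L$-Lipschitz losses on a Euclidean set of diameter $B$, we have $r(m)=O(BL/\sqrt m)$.

**Fact 1.** *The function $r$ is nonincreasing, and $\sqrt m\,r(m)\le2\sqrt{m'}\,r(m')$ whenever $m\le m'$. Every point of $\mathcal Z$ has gap at most $r(1)$.*

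The proof is in Appendix A.

**Covering numbers.** A function class $H$ is said to $\gamma$-shatter $x_1,\dots,x_m$ if there are levels $s_i$ such that, for every sign vector $\sigma$, some $h\in H$ has $\sigma_i(h(x_i)-s_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_\gamma(H)$ be the largest such $m$.

**Lemma 2** ([ABCH97]; [AB99, Theorem 12.8]). *Let $H$ be a class of $[-G,G]$-valued functions on at most $m$ points. Then $H$ has a $\gamma$-net in the supremum norm whose log-cardinality is at most*
$$C\max\{1,\mathrm{fat}_{\gamma/4}(H)\}\log^2(2+mG/\gamma).$$

**Stability and differential privacy.** Two datasets are adjacent if they differ by replacing one point. A map is $\Delta$-stable if its values on adjacent datasets are within Euclidean distance $\Delta$. An algorithm is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$$
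for all events $E$ and adjacent $S,S'$. Adding Gaussian noise of covariance $2\Delta^2\epsilon^{-2}\log(2/\delta)I$ to a $\Delta$-stable map gives an $(\epsilon,\delta)$-DP algorithm [DR14].

## 3 From Resampling to Stability via Martingale Envelopes

We treat datasets as finite multisets. Write $S(x)$ for the multiplicity of $x$, $\#S$ for the total size, and $S\pm x$ for the result of adding or removing one copy of $x$.

**Definition (Branching process).** A branching process started at $S$ runs for a fixed finite number of rounds. In each round, based on the past, it either does nothing or selects a point $x$ of the current multiset. If it selects $x$, a fresh fair coin decides whether one copy of $x$ is added or removed. We write $M$ for the final multiset and $\tau$ for the number of rounds in which a point was selected.

The selections may be adaptive and randomized, but the process never introduces a point outside $S$.

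**Theorem 3 (Stabilization).** *Let $\varphi$ map finite multisets into a bounded subset of a Euclidean space. Let $\eta>0$, and let $1\le K\le n$ be a power of two. Suppose that every branching process started at any $S$ with $\#S\le2n$ satisfies*
$$\mathbb E|\varphi(M)-\varphi(S)|^2\le\eta^2\Big(1+\frac{\mathbb E\tau}{K^2}\Big).\tag{2}$$
*Then there is a map $\hat\varphi$ on datasets of size $n$ that satisfies $|\hat\varphi(S)-\varphi(S)|\le3\eta$ for every $S$ and is $\Delta$-stable with*
$$\Delta=\frac{(16+8\log_2K)\,\eta}{K}.$$

The original map $\varphi$ may jump by about $\eta$ when a single point changes. The theorem gains a factor of nearly $K$, independently of the dimension and the data domain.

We outline the proof here and give it in full in Appendix B. First encode $\varphi$ by the scalar function $v(S,y)=\langle y,\varphi(S)\rangle$. A controller may split a multiplicity by $\pm1$, or split $y$ by $\pm u$, paying a quadratic price for each move. We let one controller minimize the expected value, and then let a second maximize the result. Condition (2) implies that neither gains much, so the resulting function $V$ is close to $v$.

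The two envelopes bound the second differences of $V$ from both sides, in $y$ and in each multiplicity. A dyadic argument, as for Zygmund functions, then bounds the mixed differences at the cost of a logarithm. This is the required stability of $\hat\varphi(S)=\nabla_yV(S,0)$.

## 4 Strong Gap Rate for DP-SSP in Every Geometry

Set
$$N=\frac{n^2\epsilon^2}{d\log(2/\delta)},\qquad k=\min\{d,\lceil N\rceil\},\qquad \ell=\log(2nd).$$

**Theorem 4.** *For every convex-concave problem as in Section 2, there is an $(\epsilon,\delta)$-DP algorithm $\mathcal A$ such that, for every $\mathcal D$,*
$$\mathrm{Gap}(\mathcal A)=O\Big(\ell^{3/2}\,r(n)+\ell^6\min\big\{r(1),\ r(k)\sqrt{k/N}\big\}\Big).$$
*In particular, $\mathrm{Gap}(\mathcal A)=\tilde O\big(r(n)+r(n^2\epsilon^2/d)\big)$.*

The second statement follows from Fact 1. The minimum is at most $3r(N)$, and removing $\log(2/\delta)$ from the argument costs a factor $O(\sqrt{\log(2/\delta)})$.

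### 4.1 Regularized solutions under branching

By John's theorem, we can choose a Euclidean norm on the primal space whose unit ball $\mathbb B$ satisfies
$$\mathbb B\subset\mathcal W-\mathcal W\subset\sqrt d\,\mathbb B.$$
Then $\mathcal W$ has diameter at most $\sqrt d$, and $f$ is $r(1)$-Lipschitz in $w$. This norm may fit the problem poorly, but its distortion will affect only the number of phases of the algorithm.

For a finite nonnegative measure $\nu$ on the data domain, a center $c\in\mathcal W$ and $\mu>0$, define
$$\varphi_{c,\mu}(\nu)=\operatorname*{argmin}_{w\in\mathcal W}\Big\{\max_{\theta\in\Theta}\int f(w,\theta;x)\,d\nu(x)+\frac\mu2|w-c|^2\Big\}.$$

**Lemma 5.** *Let $\nu$ be finitely supported or equal to $\mathcal D$. There are $z\in\mathcal Z$ and a selection $g_x\in\partial f(z;x)$ such that every finitely supported nonnegative measure $\nu'$ satisfies*
$$\mu\,|\varphi_{c,\mu}(\nu')-\varphi_{c,\mu}(\nu)|^2\le\Big\|\int g_x\,d(\nu'-\nu)(x)\Big\|_{\mathcal Z}.$$

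To verify (2), we must therefore bound a martingale in the norm $\|\cdot\|_{\mathcal Z}$. For a general martingale this would require a sequential complexity, which can exceed $r$. A branching process keeps its support fixed and its weights nonnegative, and these two properties let us use $r$ itself.

**Lemma 6.** *Let $k\in[d]$ and $\alpha>0$, and suppose that $\alpha\ge r(k)$ or $k=d$. Fix $z\in\mathcal Z$ and $g_x\in\partial f(z;x)$. Every branching process started at $S$ with $\#S\le2m$ satisfies*
$$\mathbb E\Big\|\sum_x(M(x)-S(x))g_x\Big\|_{\mathcal Z}\le32m\alpha+C\log^2\Big(2+\frac{m\,r(1)}\alpha\Big)\,r(k)\sqrt{k\,\mathbb E\tau}.$$

Both lemmas are proved in Appendix C.

### 4.2 The algorithm

Let $K$ be the smallest power of two that is at least $\sqrt{d\log(2/\delta)}/\epsilon$. Set
$$J=\lceil\log_2(2\sqrt{nd})\rceil,\qquad n'=\Big\lfloor\frac n{2J}\Big\rfloor,\qquad\alpha=\frac{r(k)\sqrt k\,K}{n'},\qquad A=C_2\big(\ell^4\alpha+r(n')\big).$$
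Here and below, $C_1$ is a sufficiently large absolute constant, and $C_2$ is sufficiently large in terms of $C_1$.

> **Algorithm 1: Stabilized localization**
>
> 1. Form $2J$ disjoint batches $S_1,\dots,S_{2J}$ of size $n'$. Pick any $c_0\in\mathcal W$.
> 2. For $j=1,\dots,J$:
>    - Set $\mu_j=4^jA/d$ and $\eta_j^2=C_1\ell^2\alpha/\mu_j$.
>    - Define $\varphi_j(S)=\varphi_{c_{j-1},\mu_j}(S/n')$ for all finite multisets $S$.
>    - Apply Theorem 3 to $\varphi_j$ with parameters $n',K,\eta_j$, obtaining a $\Delta_j$-stable map $\hat\varphi_j$.
>    - Let $c_j$ be the Euclidean projection onto $\mathcal W$ of $\hat\varphi_j(S_j)+\xi_j$, where $\xi_j\sim\mathcal N(0,\,2\Delta_j^2\epsilon^{-2}\log(2/\delta)I)$.
> 3. Set $\bar w=c_J$. Obtain $\bar\theta$ in the same way from the remaining batches, using $-f$ with the players exchanged.
> 4. Output $[\bar w,\bar\theta]$.

**Proof of Theorem 4.** If $n<2J$, Fact 1 gives $r(1)=O(\sqrt\ell\,r(n))$, so any fixed output suffices. Otherwise $n'\ge n/(4J)$. Since $n/\sqrt N\le K\le2n/\sqrt N$, we have
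$$r(k)\sqrt{k/N}\le\alpha\le8J\,r(k)\sqrt{k/N}.\tag{3}$$
If $K>n'$, then $\alpha\ge r(1)/2$ by Fact 1, and again a fixed output suffices. Assume from now on that $K\le n'$.

*The stabilized maps exist.* By (3), either $k=d$ or $\alpha\ge r(k)$. Also $\alpha\ge r(1)/(2n')$. Lemmas 5 and 6 therefore give, for $\#S\le2n'$,
$$\mu_j\,\mathbb E|\varphi_j(M)-\varphi_j(S)|^2\le32\alpha+C\ell^2\alpha\frac{\sqrt{\mathbb E\tau}}K\le C_1\ell^2\alpha\Big(1+\frac{\mathbb E\tau}{K^2}\Big).$$
This is condition (2), and it holds for every value of $c_{j-1}$.

*Privacy guarantee.* Given the earlier outputs, each phase applies the Gaussian mechanism to a stable function of its own batch. Each record belongs to at most one batch, so the algorithm is $(\epsilon,\delta)$-DP.

*Utility guarantee.* Let $\Phi(w)=\max_\theta F_{\mathcal D}(w,\theta)$ and $w_j=\varphi_{c_{j-1},\mu_j}(\mathcal D)$. Condition on $c_{j-1}$, which is independent of $S_j$. Lemma 5 with $\nu=\mathcal D$, followed by symmetrization, gives
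$$\mathbb E|\varphi_j(S_j)-w_j|^2\le2r(n')/\mu_j.$$
The noise satisfies $\mathbb E|\xi_j|^2\le2K^2\Delta_j^2\le C\ell^2\eta_j^2$. Since projection does not increase the distance to $w_j$,
$$\mathbb E|c_j-w_j|^2\le18\eta_j^2+\frac{4r(n')}{\mu_j}+C\ell^2\eta_j^2\le\frac A{\mu_j}.\tag{4}$$

Let $w_0$ minimize $\Phi$, and set $\mu_0=A/d$. The diameter bound shows that $\mathbb E|c_0-w_0|^2\le A/\mu_0$ as well. The definition of $w_j$ now gives
$$\mathbb E[\Phi(w_j)-\Phi(w_{j-1})]\le\frac{\mu_j}2\,\mathbb E|w_{j-1}-c_{j-1}|^2\le2A.$$
Since $\Phi$ is $r(1)$-Lipschitz, (4) and Fact 1 give
$$\mathbb E[\Phi(c_J)-\Phi(w_J)]\le r(1)\sqrt d\,2^{-J}\le\frac{r(1)}{2\sqrt n}\le r(n)\le A.$$
Summing, $\mathbb E\Phi(\bar w)-\min\Phi\le(2J+1)A$.

The same bound holds for the dual player. By the minimax theorem, the strong gap is the sum of the two players' errors, so it is $O(JA)$. Finally, apply (3), the bound $r(n')\le4\sqrt J\,r(n)$, and the fact that the gap never exceeds $r(1)$. ∎

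## 5 On the Optimality of the Rate

Our lower bounds hold already for minimization. For $k\in[d]$, put
$$P_k=\min\Big\{1,\frac{\sqrt{kd}}{n\epsilon}\Big\}.$$

**Theorem 7.** *Let $\delta\le\epsilon/\sqrt d$. In each case below, there is a convex loss for which every $(\epsilon,\delta)$-DP algorithm has at least the stated expected excess risk on some distribution.*

*(a) Let $r$ be the complexity function of any problem, and let $k\in[d]$. There is a problem of dimension at most $d$, with complexity at most $r(m)$ for all $m$, on which the excess risk is $\Omega\big(r(k)P_k/\sqrt{\log(2d)}\big)$.*

*(b) For 1-Lipschitz losses on the unit ball of any norm on $\mathbb R^d$, the excess risk is $\Omega\big(P_1/\log(2d)\big)$.*

*(c) Let $2\le p\le\infty$. Consider $\ell_p^D$ with $d=D$, or the Schatten-$p$ norm on $D\times D$ matrices with $d=D^2$. For 1-Lipschitz losses on the unit ball and every $k\in[D]$, the excess risk is $\Omega\big(k^{-1/p}P_k/\sqrt{\log(2d)}\big)$.*

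The proof is in Appendix D. Taking $k$ as in Section 4, part (a) matches the privacy term of Theorem 4 up to logarithmic factors. Parts (b) and (c) give the table in the introduction.

**Corollary 8.** *Let $\delta\le\epsilon/\sqrt d$. Consider SCO, or SSPs with the same norm for both players, with 1-Lipschitz losses on unit balls. In each row of the table, the optimal rate is the sum of the two listed terms, up to logarithmic factors.*

**Proof.** If the dual norm has type 2 constant $T$, then $r(m)=O(T/\sqrt m)$ by definition. Theorem 4 gives the upper bound. Theorem 7(b) and the one-dimensional statistical bound $\Omega(1/\sqrt n)$ give the lower bound.

For the other two rows, let $q\le2$ be the exponent dual to $p$. The dual norm has type $q$ with an absolute constant. It also lies between the Euclidean norm and $D^{1/2-1/p}$ times the Euclidean norm. Hence $r(m)=O(R(m))$, where
$$R(m)=\min\{1,\ m^{-1/p},\ D^{1/2-1/p}/\sqrt m\}.$$
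Theorem 4 gives the upper bound $\tilde O(R(n)+R(n^2\epsilon^2/d))$. Theorem 7(c), with $k=\min\{D,\lceil n^2\epsilon^2/d\rceil\}$, matches the second term. The first is the classical non-private lower bound in $\ell_p^D$ [NY83, ABRW12]. It applies to Schatten norms through diagonal matrices. ∎

Two questions remain open: whether the rate of Theorem 4 can be attained in polynomial time, and what the exact private rate is for each individual geometry.

## References

- [AB99] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.
- [ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- [ABRW12] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.
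- [AFKT21] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML 2021.
- [BFTT19] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.
- [BGM23] R. Bassily, C. Guzmán, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. arXiv:2302.12909.
- [BGM24] R. Bassily, C. Guzmán, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: beyond Euclidean geometry. arXiv:2411.05198.
- [BGN21] R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT 2021.
- [BKK00] J. Ball, B. Kirchheim, J. Kristensen. Regularity of quasiconvex envelopes. *Calc. Var.*, 2000.
- [Bur81] D. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Ann. Probab.*, 1981.
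- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CD20] R. Cummings, D. Durfee. Individual sensitivity preprocessing for data privacy. SODA 2020.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
- [GGP24] T. González, C. Guzmán, C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912.
- [GLLST23] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA 2023.
- [LL86] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
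- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- [Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge, 1989.
- [SBW24] J. Soloff, R. F. Barber, R. Willett. Stability via resampling: statistical problems beyond the real line. 2024.
- [SDR09] A. Shapiro, D. Dentcheva, A. Ruszczyński. *Lectures on Stochastic Programming.* SIAM, 2009.
- [SST10] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS 2010.
- [TTZ14] K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. 2014.
- [ZTOH22] L. Zhang, K. Thekumparampil, S. Oh, N. He. Bring your own algorithm for optimal differentially private stochastic minimax optimization. arXiv:2206.00363.

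## A Supporting Proofs from Preliminaries

**Proof of Fact 1.** An average of $m+1$ vectors is the average of its leave-one-out averages. Thus $r(m+1)\le r(m)$. By Jensen's inequality, adding a vector with an independent sign cannot decrease the expected norm of a sum. Thus $m\,r(m)$ is nondecreasing.

Now repeat each of $m$ gradients $t$ times. A sum of $t$ signs is symmetric and has expected absolute value at least $\sqrt{t/2}$, by Khintchine's inequality. Applying Jensen's inequality to the magnitudes of these sums gives $tm\,r(tm)\ge\sqrt{t/2}\,m\,r(m)$. With $t=\lfloor m'/m\rfloor\ge m'/(2m)$, we obtain
$$m'r(m')\ge tm\,r(tm)\ge\tfrac12\sqrt{mm'}\,r(m).$$

Finally, for $z=[w,\theta]$, $z'=[w',\theta']$ and $g\in\partial f(z;x)$, convexity-concavity gives
$$f(w,\theta';x)-f(w',\theta;x)\le\langle g,z-z'\rangle\le r(1).\qquad∎$$

## B Missing Results from Section 3

This appendix proves Theorem 3.

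### B.1 The two envelopes

Put $\lambda=\eta^2/K^2$. A *state* is a pair $s=(S,y)$, where $S$ is a finite multiset and $y$ is a vector in the target space of $\varphi$. There are two kinds of legal moves at $s$:

- a data move $e=(x,0)$ with $S(x)\ge1$, at price $\pi(e)=\lambda$;
- a vector move $e=(0,u)$ with $u$ arbitrary, at price $\pi(e)=|u|^2$.

For a function $U$ of the state, define
$$\mathsf A_eU(s)=\tfrac12\big(U(s+e)+U(s-e)\big),$$
$$\mathsf T_-U(s)=\inf_e\{\mathsf A_eU(s)+\pi(e)\},\qquad \mathsf T_+U(s)=\sup_e\{\mathsf A_eU(s)-\pi(e)\},$$
where $e$ ranges over the legal moves. Both operators are monotone. Since the zero vector move is legal, $\mathsf T_-U\le U\le\mathsf T_+U$. Set
$$v(S,y)=\langle y,\varphi(S)\rangle,\qquad v_-=\lim_{t\to\infty}\mathsf T_-^tv,\qquad V=\lim_{t\to\infty}\mathsf T_+^tv_-.$$

**The envelopes are close to $v$.** Start at $(S,y)$ with $\#S\le2n$. Consider a strategy that makes $t$ adaptively chosen legal moves, each with a fresh fair sign. Let $(M,Y)$ be its final state and $\Pi$ its total price.

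The first coordinate is a branching process and the second is a martingale. In particular, $\mathbb EY=y$ and $\mathbb E\Pi=\lambda\mathbb E\tau+\mathbb E|Y|^2-|y|^2$. By (2),
$$\begin{aligned}|\mathbb Ev(M,Y)-v(S,y)|&=|\mathbb E\langle Y,\varphi(M)-\varphi(S)\rangle|\\&\le\tfrac12\mathbb E|Y|^2+\tfrac12\big(\eta^2+\lambda\mathbb E\tau\big)\\&=\tfrac12\big(|y|^2+\eta^2+\mathbb E\Pi\big).\end{aligned}$$

By backward induction, $\mathsf T_-^tv$ is the infimum of $\mathbb E[v(M,Y)+\Pi]$ over these strategies, and $\mathsf T_+^tv$ is the supremum of $\mathbb E[v(M,Y)-\Pi]$. Since $v_-\le V\le\lim_t\mathsf T_+^tv$, it follows that
$$|V(S,y)-v(S,y)|\le\tfrac12(|y|^2+\eta^2)\qquad\text{whenever }\#S\le2n.\tag{5}$$

For larger $S$, the same argument applies with the diameter of the range of $\varphi$ in place of $\eta$. All the functions above are therefore finite.

They are also Lipschitz in $y$ with constant $\sup|\varphi|$, because legal moves and prices do not depend on $y$. In particular, rational vector moves suffice in the definitions, so the construction preserves measurability in the data.

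### B.2 Second differences

We claim that every legal move satisfies
$$|\mathsf A_eV(s)-V(s)|\le\pi(e).\tag{6}$$
The inequality $V\ge\mathsf A_eV-\pi(e)$ follows by passing to the limit in the definition of $V$. In the same way, $U=v_-$ satisfies
$$U(s)\le\mathsf A_eU(s)+\pi(e)\quad\text{for every state }s\text{ and legal move }e.\tag{7}$$
It remains to show that $\mathsf T_+$ preserves (7).

Let $U$ satisfy (7), and let $e,e'$ be legal at $s$. If $e'=e$, then $U\le\mathsf T_+U$ gives
$$\mathsf A_{e'}U(s)-\pi(e')\le\mathsf A_e\mathsf T_+U(s)+\pi(e).$$
If $e'\ne e$, each move remains legal after either outcome of the other, and the two averages commute. Hence
$$\begin{aligned}\mathsf A_{e'}U(s)-\pi(e')&\le\mathsf A_{e'}\mathsf A_eU(s)+\pi(e)-\pi(e')\\&=\mathsf A_e\big(\mathsf A_{e'}U-\pi(e')\big)(s)+\pi(e)\\&\le\mathsf A_e\mathsf T_+U(s)+\pi(e).\end{aligned}$$
Taking the supremum over $e'$ proves (7) for $\mathsf T_+U$. Induction and passage to the limit prove (7) for $V$, and hence (6).

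### B.3 The stable statistic

Apply (6) to vector moves. By continuity, $V(S,y)+|y|^2$ is convex in $y$, and $V(S,y)-|y|^2$ is concave in $y$. At $y=0$, take a subgradient $a$ of the first function and a supergradient $b$ of the second. Then
$$\langle a,y\rangle-|y|^2\le V(S,y)-V(S,0)\le\langle b,y\rangle+|y|^2$$
for all $y$, which forces $a=b$. Call this vector $\hat\varphi(S)$. We have
$$|V(S,y)-V(S,0)-\langle\hat\varphi(S),y\rangle|\le|y|^2.\tag{8}$$

**Accuracy.** For $\#S\le2n$, inequalities (5) and (8) give
$$\langle\hat\varphi(S)-\varphi(S),y\rangle\le\eta^2+\tfrac32|y|^2.$$
Maximizing over $|y|=\eta$ yields $|\hat\varphi(S)-\varphi(S)|\le3\eta$.

**Stability.** Fix $S$ with $\#S\le n$, and fix any data point $x$, which need not belong to $S$. For integers $j\ge0$, write $V_j(y)=V(S+jx,y)$ and $\psi_j=\hat\varphi(S+jx)$.

For $j\ge1$, the data move at $x$ is legal at $S+jx$. So (6) gives $|V_{j+1}-2V_j+V_{j-1}|\le2\lambda$. Summing these second differences,
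$$|V_{2j}(y)-2V_j(y)+V_0(y)|\le2\lambda j^2.$$
Use this inequality at $y$ and at $0$, together with (8), to obtain
$$\langle\psi_{2j}-2\psi_j+\psi_0,\,y\rangle\le4\lambda j^2+4|y|^2.$$
Maximizing over $|y|=j\sqrt\lambda$ gives $|\psi_{2j}-2\psi_j+\psi_0|\le8j\sqrt\lambda$. Equivalently,
$$\Big|\frac{\psi_{2j}-\psi_0}{2j}-\frac{\psi_j-\psi_0}j\Big|\le\frac{4\eta}K.$$
Summing over $j=1,2,4,\dots,K/2$, we get
$$|\psi_1-\psi_0|\le\frac{|\psi_K-\psi_0|+4\eta\log_2K}K.\tag{9}$$

To bound $|\psi_K-\psi_0|$, start at $S+Kx$ and repeatedly select $x$ until the multiset reaches $S$ or $S+2Kx$. The expected number of steps is $K^2$, and each endpoint has probability $1/2$. Apply (2) to finite truncations of this process and use bounded convergence. This gives
$$\tfrac12|\varphi(S)-\varphi(S+Kx)|^2\le2\eta^2.$$
The accuracy bound then gives $|\psi_K-\psi_0|\le2\eta+6\eta=8\eta$. By (9),
$$|\hat\varphi(S+x)-\hat\varphi(S)|\le\frac{(8+4\log_2K)\eta}K.$$
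Adjacent datasets have the form $S+x$ and $S+x'$, so the triangle inequality completes the proof. ∎

## C Missing Results from Section 4

### C.1 Proof of Lemma 5

Write $H_\nu(w,\theta)=\int f(w,\theta;x)\,d\nu+\frac\mu2|w-c|^2$. Let $z=[w,\theta]$ and $z'=[w',\theta']$ be saddle points of $H_\nu$ and $H_{\nu'}$. Then $w=\varphi_{c,\mu}(\nu)$ and $w'=\varphi_{c,\mu}(\nu')$.

At an interior point of its domain, the subdifferential of an integral of convex functions consists of the integrals of subgradient selections [SDR09, Chapter 7]. The optimality conditions at $z$ therefore provide a selection $g_x\in\partial f(z;x)$, independent of $\nu'$, such that
$$\Big\langle\int g_x\,d\nu+[\mu(w-c),0],\ z-z''\Big\rangle\le0\qquad\text{for all }z''\in\mathcal Z.\tag{10}$$

The saddle property of $z'$ and strong convexity in $w$ give
$$H_{\nu'}(w,\theta')-H_{\nu'}(w',\theta)\ge\tfrac\mu2|w-w'|^2.$$
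Since $\nu'\ge0$, the subgradient inequalities at $z$ give
$$H_{\nu'}(w,\theta')-H_{\nu'}(w',\theta)\le\Big\langle\int g_x\,d\nu'+[\mu(w-c),0],\ z-z'\Big\rangle-\tfrac\mu2|w-w'|^2.$$
Combining these with (10) at $z''=z'$, we obtain
$$\mu|w-w'|^2\le\Big\langle\int g_x\,d(\nu'-\nu),\ z-z'\Big\rangle\le\Big\|\int g_x\,d(\nu'-\nu)\Big\|_{\mathcal Z}.\qquad∎$$

### C.2 Proof of Lemma 6

Let $H$ be the class of functions $x\mapsto\langle g_x,z_1-z_2\rangle$ on the support of $S$, where $z_1,z_2\in\mathcal Z$. These functions are bounded by $r(1)$. For any function $h$ on this support, put
$$X(h)=\sum_x(M(x)-S(x))h(x).$$
We must bound $\mathbb E\sup_{h\in H}X(h)$. Write $\Lambda=\log(2+m\,r(1)/\alpha)$.

**Finite classes.** If $\|h\|_\infty\le b$, each selection changes the running value of $X(h)$ by a symmetric increment of size at most $b$. The exponential supermartingale gives $\mathbb E\exp(tX(h)-t^2b^2\tau/2)\le1$ for all $t>0$. Sum this over a finite class $U$ of such functions and apply Jensen's inequality:
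$$\mathbb E\max_{h\in U}X(h)\le\inf_{t>0}\Big\{\frac{\log\#U}t+\frac{tb^2\,\mathbb E\tau}2\Big\}=b\sqrt{2\,\mathbb E\tau\,\log\#U}.\tag{11}$$

**Shattering.** We use the comparison between fat-shattering and Rademacher complexity, as in [SST10]. If $H$ $\gamma$-shatters $s$ points, averaging over signs gives $r(s)\ge\gamma$.

It follows that $\mathrm{fat}_{\gamma/4}(H)\le k$ for every $\gamma\ge8\alpha$. If $\alpha\ge r(k)$, this holds because $\gamma/4>r(k)$. If $k=d$, it holds because $H$ lies in a vector space of dimension at most $d$.

Consequently, for $8\alpha\le\gamma\le r(1)$,
$$\gamma\sqrt{\max\{1,\mathrm{fat}_{\gamma/4}(H)\}}\le8\sqrt k\,r(k).\tag{12}$$
Indeed, if $s=\mathrm{fat}_{\gamma/4}(H)\ge1$, Fact 1 gives $\gamma\sqrt s\le4\sqrt s\,r(s)\le8\sqrt k\,r(k)$. If $s=0$, use $\gamma\le r(1)\le2\sqrt k\,r(k)$.

**Chaining.** Set $\gamma_j=8\alpha2^j$, and let $Q\ge0$ be the first index with $\gamma_Q\ge r(1)$. For $j<Q$, take the $\gamma_j$-net from Lemma 2. At level $Q$, use the net $\{0\}$. For $h\in H$, let $h_j$ be a nearest point in the net at level $j$, so that
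$$h=(h-h_0)+\sum_{j<Q}(h_j-h_{j+1}).$$

Multiplicities are nonnegative, so $|X(h-h_0)|\le8\alpha(\#M+\#S)$ for every $h$. Since $\mathbb E\#M=\#S\le2m$, this term contributes at most $32m\alpha$.

The increments at level $j$ have supremum norm at most $3\gamma_j$. They range over a set of log-cardinality at most $C\Lambda^2\max\{1,\mathrm{fat}_{\gamma_j/4}(H)\}$. By (11) and (12), this level contributes at most $C\Lambda\,r(k)\sqrt{k\,\mathbb E\tau}$. There are $Q\le C\Lambda$ levels, which proves the lemma. ∎

## D Missing Results from Section 5

### D.1 A general lower bound

For a symmetric convex set $\mathcal G$, let $\rho_{\mathcal G}$ denote its gauge.

**Lemma 9.** *Let $\mathcal W,\mathcal G\subset\mathbb R^d$ be symmetric, compact and convex. Suppose that $\gamma>0$ and linear maps $a_1,\dots,a_k:\mathbb R^h\to\mathbb R^d$ and $b:(\mathbb R^h)^k\to\mathbb R^d$ satisfy*
$$\langle a_is,bu\rangle=\frac\gamma h\langle s,u_i\rangle,\qquad\mathbb E\rho_{\mathcal G}(a_i\xi_i)^2\le1,\qquad\mathbb E\rho_{\mathcal W}(b\xi)^2\le1$$
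*for all $i,s,u$, where $\xi=(\xi_1,\dots,\xi_k)$ is standard Gaussian. Let $\delta\le\epsilon/\sqrt h$. Then there is a convex loss with subgradients in $\mathcal G$ for which every $(\epsilon,\delta)$-DP algorithm has, on some distribution, expected excess risk over $\mathcal W$ at least*
$$\Omega\Big(\gamma\min\Big\{1,\frac{k\sqrt h}{n\epsilon}\Big\}\Big).$$

**Proof.** Set
$$R=200,\qquad\kappa=\frac1{32R},\qquad\beta=\min\Big\{1,\frac{\kappa k\sqrt h}{16Rn\epsilon}\Big\}.$$
Define $u_i(w)=(h/\gamma)a_i^\top w$, and define seminorms on $\mathbb R^h$ by
$$\|u\|_{(i)}=\frac1h\max\{\langle s,u\rangle:\ a_is\in\mathcal G,\ |s|\le\sqrt h\}.$$
Note that $\|u\|_{(i)}\le|u|/\sqrt h$.

A data point is either $\bot$, with zero loss, or a pair $(i,v)$, with loss $\gamma\|u_i(w)-v\|_{(i)}$. These losses are convex, and their subgradients lie in $\mathcal G$.

Draw a hidden parameter $\zeta=\kappa\xi$. Given $\zeta$, each sample equals $\bot$ with probability $1-\beta$. Otherwise it equals $(i,\zeta_i+\kappa^2\xi')$, where $i$ is uniform and $\xi'$ is a fresh standard Gaussian vector. For the algorithm's output $\bar w$, put
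$$\mathcal E=\frac1k\sum_i\mathbb E\|u_i(\bar w)-\zeta_i\|_{(i)}.$$

*Reduction to estimation.* The algorithm's expected risk is at least $\beta\gamma(\mathcal E-\kappa^2)$. As a comparator, use $b\zeta$ if it belongs to $\mathcal W$, and $0$ otherwise. We have $u_i(b\zeta)=\zeta_i$ and $\mathbb P(b\zeta\notin\mathcal W)\le\kappa^2$. By Cauchy–Schwarz, the comparator's expected risk is at most $2\beta\gamma\kappa^2$.

The expected excess risk is thus at least $\beta\gamma(\mathcal E-3\kappa^2)$. It suffices to prove $\mathcal E\ge4\kappa^2$. Suppose instead that $\mathcal E<4\kappa^2=\kappa/(8R)$.

*Accuracy forces correlation.* Let $\hat u_i$ be a point of the Euclidean ball of radius $R\kappa\sqrt h$ that is closest to $u_i(\bar w)$ in $\|\cdot\|_{(i)}$. Put $\chi_i=|\xi_i|/\sqrt h$, and let $B_i$ be the event $\max\{\chi_i,\rho_{\mathcal G}(a_i\xi_i)\}>R$. Then $\mathbb P(B_i)\le2/R^2$.

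Outside $B_i$, the ball contains $\zeta_i$, and $\pm\xi_i/R$ are feasible in the definition of the seminorm. Therefore
$$\frac1h|\langle\hat u_i-\zeta_i,\xi_i\rangle|\le R\|\hat u_i-\zeta_i\|_{(i)}\le2R\|u_i(\bar w)-\zeta_i\|_{(i)}.$$
On $B_i$, the left side is at most $\kappa(R\chi_i+\chi_i^2)$. Since $\mathbb E\chi_i^4\le3$, Hölder's inequality bounds the contribution of this event by
$$\kappa\Big(R\,3^{1/4}(2/R^2)^{3/4}+\sqrt6/R\Big)<\kappa/4.$$
As $\mathbb E\langle\zeta_i,\xi_i\rangle=\kappa h$, we conclude that
$$\sum_i\mathbb E\langle\hat u_i,\xi_i\rangle\ge\kappa kh/2.$$

For sample $t$, define $Z_t=\langle\hat u_{i_t},\xi'_t\rangle$, with $Z_t=0$ if the sample is $\bot$. Condition on which samples are $\bot$ and on the labels $i_t$ of the others. The Gaussian vector
$$\frac{\xi_i}\kappa-\frac1{\kappa^2}\sum_{t:\,i_t=i}\xi'_t$$
has mean zero and is uncorrelated with every observation. It is therefore independent of the data and of $\hat u_i$. Hence
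$$\sum_t\mathbb EZ_t=\kappa\sum_i\mathbb E\langle\hat u_i,\xi_i\rangle\ge\kappa^2kh/2.\tag{13}$$

*Privacy limits correlation.* Condition on sample $t$ not being $\bot$. Define $Z'_t$ as $Z_t$, except that the algorithm is run with this sample replaced by $\bot$. Its output is then independent of $\xi'_t$, so $\mathbb EZ'_t=0$ and $\mathbb E|Z'_t|\le R\kappa\sqrt h$.

Given $\zeta$ and the data, both variables are bounded in absolute value by $R\kappa\sqrt h\,|\xi'_t|$. Applying differential privacy to their positive and negative parts, and then averaging, gives
$$\mathbb EZ_t\le\mathbb EZ'_t+(e^\epsilon-1)\mathbb E|Z'_t|+2\delta R\kappa h\le4\epsilon R\kappa\sqrt h.$$
Removing the conditioning and summing over $t$,
$$\sum_t\mathbb EZ_t\le4n\beta\epsilon R\kappa\sqrt h\le\kappa^2kh/4.$$
This contradicts (13). The excess risk bound therefore holds on average over $\zeta$, and hence for some $\zeta$. ∎

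### D.2 Proof of Theorem 7

We apply Lemma 9 in each case. Every construction has $d/(2k)\le h\le d$, so $k\sqrt h\ge\sqrt{kd/2}$ and the condition on $\delta$ holds. We use the standard bound $\mathbb E\|\xi\|_\infty^2\le C\log(2d)$ for Gaussian vectors of dimension at most $d$.

**Part (a).** Let $h=\lfloor d/k\rfloor$ and $\gamma_0=r(k)/4$. In $(\mathbb R^h)^k$, take
$$\mathcal W=\{w:\max_i|w_i|\le1\},\qquad\mathcal G=\Big\{g:\sum_i|g_i|\le\gamma_0\Big\}.$$
Here $\|g\|_{\mathcal Z}=2\sum_i|g_i|\le2\sqrt k\,|g|$. Any loss with subgradients in $\mathcal G$ thus has complexity at most $2\gamma_0\min\{1,\sqrt{k/m}\}$, which is at most $r(m)$ by Fact 1.

Let $a_is$ equal $\gamma_0s/\sqrt h$ in block $i$ and zero elsewhere. Let $bu=u/(C\sqrt{h\log(2d)})$. Lemma 9 applies with $\gamma=\gamma_0/(C\sqrt{\log(2d)})$.

**Part (b).** Let $\mathcal G$ be the dual unit ball. The theorem of Figiel, Tomczak-Jaegermann and Pisier [Pis89, Chapters 2–3] provides, for every norm on $\mathbb R^d$, an invertible matrix $U$ such that
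$$L_1L_2\le Cd\log(2d),\qquad\text{where }L_1^2=\mathbb E\|U\xi\|^2\text{ and }L_2^2=\mathbb E\|U^{-\top}\xi\|_*^2.$$
Take $k=1$, $h=d$, $b=U/L_1$ and $a_1=U^{-\top}/L_2$. Then $\gamma=d/(L_1L_2)\ge1/(C\log(2d))$.

**Part (c).** Again let $\mathcal G$ be the dual unit ball, and let $q\le2$ be the exponent dual to $p$.

For $\ell_p$, use $k$ disjoint blocks of $h=\lfloor d/k\rfloor$ coordinates. Let $a_is=s/h^{1/q}$ in block $i$, and let
$$bu=\frac{u}{C(kh)^{1/p}\sqrt{\log(2d)}}.$$
The moment conditions follow from $\|s\|_q\le h^{1/q-1/2}|s|$ and $\|u\|_p\le(kh)^{1/p}\|u\|_\infty$. This gives $\gamma=k^{-1/p}/(C\sqrt{\log(2d)})$.

For Schatten-$p$, use $k$ disjoint blocks of $t=\lfloor D/k\rfloor$ rows, so that $h=tD$. Let $a_is=s/(t^{1/q}\sqrt D)$ in block $i$, and let $bu=u/(CD^{1/p+1/2})$. A matrix of rank at most $t$ has Schatten-$q$ norm at most $t^{1/q-1/2}$ times its Frobenius norm. A standard Gaussian matrix with at most $D$ rows and columns has expected squared operator norm $O(D)$. These two facts give the moment conditions, with
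$$\gamma=(t/D)^{1/p}/C\ge k^{-1/p}/(2C).\qquad∎$$
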